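\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Pl}{\operatorname{Pl}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The number of artificial delays needed for static output feedback stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest number of constant delays with which a constant-gain static output feedback stabilizes an LTI system of order $n$ with $m$ inputs and $l$ outputs. First, we prove that $n-1$ delays suffice for every controllable and observable system that has no blocking zeros in the closed right half-plane. The system may be nonminimum-phase. Next, we consider generic systems with $m\le l$. They can be given any decay rate with $N$ delays if $n<ml+Nm(l-1)$, while an open set of systems cannot be stabilized if $n>ml+m+N(ml+1)$. For $m=1$ and $n,l\ge2$, the generic number of delays is exactly $\lceil (n-l)/(l-1)\rceil$. Finally, we show that with unstable blocking zeros the number of delays is unbounded already for $n=3$. For controllable and observable systems with one input or one output, whose blocking zeros are simple and lie off the imaginary axis, we find this number up to constants that depend only on $n$ and the zeros. All the controllers remain stabilizing in sampled-data and event-triggered form if the sampling period and the triggering threshold are small enough.
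\end{abstract}

\section{Introduction}
A static output feedback can stabilize more systems if it uses a few past values of the output. The usual design starts from a controller with output derivatives and replaces them by finite differences \cite{Ilchmann,NM,Karafyllis,French,FS}. Selivanov and Fridman \cite{SF1,SF2} proved that, for a system of relative degree $r$, a stabilizing controller with $r-1$ derivatives has a sampled-data implementation with $r-1$ delays. This covers only the systems that such a controller stabilizes. Delayed controllers are also known for minimum-phase systems and for a class of nonminimum-phase ones \cite{Roy}. Once the order of the derivatives reaches $r$, finite differences may destroy stability however small the step is \cite{Wan,Appeltans,Liu}.

Delayed feedback is attractive when the delays are few, so the basic question is how many of them a given system needs. The answer is known for the chain of $n$ integrators, where it is $n-1$ \cite{NM,Kharitonov}. Without delays, a generic system of order $n$ with $m$ inputs and $l$ outputs can be stabilized if $n<ml$ \cite{Wang}. Recently, Zhang and Fridman \cite{ZF} stabilized every controllable and observable system by delayed feedback with \textit{time-varying} gains. With constant gains this is impossible because of the parity interlacing property \cite{Youla}. To the best of our knowledge, the number of delays that constant gains require has not been determined for general systems.

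Here we show that this number is governed by the \textit{blocking zeros}, the points at which the whole transfer matrix vanishes. In Section~\ref{sec:2}, we prove that $n-1$ delays suffice for a controllable and observable system with no unstable blocking zeros. The main tool exchanges derivatives for delays, one for one and past the relative degree, by putting the delays on separate time scales. In Section~\ref{sec:3}, we obtain a counterpart of the condition $n<ml$: every delay raises the admissible order of a generic system by at least $ml-\min\{m,l\}$. For single-input systems we find the exact threshold, and for several inputs and outputs we give a lower bound of the same order. In Section~\ref{sec:4}, we consider unstable blocking zeros. Then no function of $n$ bounds the number of delays. If the blocking zeros are simple and lie off the imaginary axis, we estimate this number from both sides by an explicit logarithmic quantity.

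\textit{Notations:} $\Cp=\{s\in\C\mid\re s\ge0\}$, $\partial=d/ds$, and $\col\{\cdot\}$ stacks its arguments. The vector of maximal minors of a matrix $M$ is $\Pl(M)$, and $\langle\cdot,\cdot\rangle$ is the bilinear scalar product. A system is \textit{minimal} if it is controllable and observable. A property is \textit{generic} if it holds outside a proper algebraic subset of the parameter space. The letter $c$ denotes positive constants that may change from line to line.

\subsection*{Auxiliary lemmas}
The first lemma, proved in Appendix~\ref{app:phase}, is a quantitative form of Laguerre's differentiation argument. That argument was applied to delayed controllers in \cite{Kharitonov}.

\begin{lemma}\label{lem:phase}
Let $\chi(s)=p_0(s)+\sum_{j=1}^Jp_j(s)e^{-\theta_js}$, where $0<\theta_1<\dots<\theta_J$, the $p_j$ are nonzero real polynomials of degrees $d_j\le d_0$, and $p_0$ has a positive leading coefficient. Put $D=d_0+\sum_{j=1}^J(d_j+1)$. If $|\chi(s)|\ge c(1+|s|)^{d_0}$ on $\Cp$, then $\chi>0$ on $[0,\infty)$, the polynomial $\prod_{j=1}^J(1+\partial/\theta_j)^{d_j+1}p_0$ is Hurwitz, and
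\begin{equation}\label{logder}
|\chi'(s)/\chi(s)|\le D/\re s,\qquad \re s>0.
\end{equation}
\end{lemma}

\begin{lemma}[Tur\'an's second main theorem {\cite[Ch.~5]{Montgomery}}]\label{lem:Turan}
Let $1=|w_1|\ge\dots\ge|w_L|$, $c_1,\dots,c_L\in\C$, and let $M\ge0$ be an integer. Then
\begin{equation*}
\max_{M<\nu\le M+L}\Bigl|\sum_{i=1}^Lc_iw_i^\nu\Bigr|\ge2\Bigl(\frac{L}{8e(M+L)}\Bigr)^{L}\min_{1\le k\le L}\Bigl|\sum_{i=1}^kc_i\Bigr|.
\end{equation*}
\end{lemma}

\section{Systems without unstable blocking zeros}\label{sec:2}
Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\quad y=Cx,\qquad x\in\R^n,\ u\in\R^m,\ y\in\R^l,
\end{equation}
with $G(s)=C(sI-A)^{-1}B$ and $a(s)=\det(sI-A)$. Its relative degree $r$ is the least integer with $CA^{r-1}B\ne0$. A \textit{blocking zero} is a point $z\in\C$ with $G(z)=0$. Let $\beta(s)$ be the monic polynomial whose roots are the blocking zeros, each repeated according to the order to which $G$ vanishes.

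The controller with $N$ delays is
\begin{equation}\label{ctrl}
\textstyle u(t)=\sum_{i=0}^NK_iy(t-\tau_i),\qquad 0=\tau_0<\dots<\tau_N,
\end{equation}
where $K_i\in\R^{m\times l}$. With $K(s)=\sum_iK_ie^{-\tau_is}$, the characteristic function of \eqref{sys}, \eqref{ctrl} is
\begin{equation}\label{chi}
\chi_K(s)=\det(sI-A-BK(s)C)=a\det(I-KG).
\end{equation}
For $\alpha\ge0$, let $\Nd_\alpha$ be the least $N$ for which some controller \eqref{ctrl} leaves no zeros of $\chi_K$ in $\re s\ge-\alpha$. We put $\Nd_\alpha=\infty$ if there is no such $N$. Thus, $\Nd_0$ delays are needed for exponential stability. Replacing $s$ by $s-\alpha$ shows that $\Nd_\alpha$ for $(A,B,C)$ equals $\Nd_0$ for $(A+\alpha I,B,C)$.

\subsection{Upper bound on the number of delays}
We also use \eqref{chi} as the definition of $\chi_K$ for the derivative-dependent controllers
\begin{equation}\label{Kder}
\textstyle K(s)=\sum_{i=0}^d\bar K_is^i+\sum_{j=1}^J\tilde K_j(s)e^{-T_js},
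\end{equation}
where $T_j>0$ and the $\tilde K_j$ are real polynomial matrices of degrees less than $d$. For $d\ge r$, put
\begin{equation}\label{H}
H=\begin{cases}I-\bar K_dCA^{r-1}B,&d=r,\\ -\bar K_dCA^{r-1}B,&d>r.\end{cases}
\end{equation}

\begin{lemma}\label{lem:trade}
Suppose that $\chi_K$ with $K$ from \eqref{Kder} has no zeros in $\Cp$, and that either $d<r$ or $H$ has $m$ distinct positive eigenvalues. Then $\Nd_0\le(J+1)d$. If $J=0$, the system is stabilized with $d$ delays that can be taken arbitrarily small.
\end{lemma}

See Appendix~\ref{app:trade} for the proof. It replaces the highest derivative by
\begin{equation}\label{Taylor}
y^{(d)}(t)\approx\frac{d!}{(-\tau)^d}\Bigl[y(t-\tau)-\sum_{i=0}^{d-1}\frac{(-\tau)^i}{i!}y^{(i)}(t)\Bigr],
\end{equation}
and then repeats this step with a much smaller delay.

\begin{remark}
Equally spaced finite differences do not work here. Let $m=1$, $J=0$, $H>0$, $d>r$, and $d\ge3$. Replace $s$ in $K$ by $(1-e^{-\tau s})/\tau$. At $s=2\pi\mathrm{i}/\tau+\tau^{-r/d}\zeta$, the function $1-KG$ tends to $1+H\zeta^d/(2\pi\mathrm{i})^r$ as $\tau\to0$. The limit has a root with $\re\zeta>0$, so the loop is unstable for all small $\tau$. Instabilities of this type were observed in \cite{Wan}.
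\end{remark}

\begin{theorem}\label{th:1}
Let \eqref{sys} be minimal and have no blocking zeros in $\re s\ge-\alpha$. Then
\begin{equation*}
\Nd_\alpha\le\max\{r-1,\,n-r-1\}\le n-1,
\end{equation*}
and a controller with $\max\{r-1,n-r-1\}$ delays can be chosen with arbitrarily small $\tau_N$.
\end{theorem}

See Appendix~\ref{app:th1} for the proof.

\begin{remark}
Theorem~\ref{th:1} puts no restriction on the other transmission zeros and does not assume that a controller with $r-1$ derivatives exists. A generic system with $ml\ge2$ has no blocking zeros at all, so it can be given any decay rate. The bound $n-1$ is attained by $y^{(n)}=u$ \cite{Kharitonov}. Indeed, if $N\le n-2$, the Hurwitz polynomial provided by Lemma~\ref{lem:phase} would have no term in $s$.
\end{remark}

\subsection{Sampled-data and event-triggered implementation}
Let $t_k=kh$ with a sampling period $h>0$, and let $y(t)=0$ for $t<0$. As in \cite{SF1}, consider
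\begin{equation}\label{SD}
\textstyle u_k=\sum_{i=0}^NK_iy(t_k-q_ih)
\end{equation}
with integers $q_i\ge0$, $q_0=0$. The input on $[t_k,t_{k+1})$ is $\hat u_k$, where $\hat u_0=u_0$ and
\begin{equation}\label{ET}
\hat u_k=\begin{cases}u_k,&|u_k-\hat u_{k-1}|^2>\sigma|u_k|^2,\\ \hat u_{k-1},&\text{otherwise,}\end{cases}
\end{equation}
with a threshold $\sigma\in[0,1)$. For $\sigma=0$ this is periodic sampled-data control, whose characteristic function is
\begin{equation}\label{chih}
\det\Bigl(\frac{I-e^{(A-sI)h}}{h}-\frac{e^{-sh}}{h}\int_0^he^{At}dt\,BK(s)C\Bigr),
\end{equation}
where $K(s)=\sum_iK_ie^{-q_ihs}$. If all solutions are $O(e^{-\alpha t})$, then \eqref{chih} has no zeros in $\re s>-\alpha$.

\begin{theorem}\label{th:2}
Fix a controller \eqref{ctrl} and take $q_i=\lfloor\tau_i/h\rfloor$.
\begin{itemize}
\item[(i)] If $\chi_K$ has no zeros in $\re s\ge-\alpha$, then the solutions of \eqref{sys}, \eqref{SD}, \eqref{ET} satisfy $|x(t)|\le ce^{-\alpha t}|x(0)|$ for all small enough $h$ and $\sigma$.
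\item[(ii)] If this estimate holds with $\sigma=0$ and a fixed rate $\alpha'>\alpha$ for a sequence $h\to0$, then $\chi_K$ has no zeros in $\re s\ge-\alpha$.
\end{itemize}
\end{theorem}

This is a standard perturbation argument, given in Appendix~\ref{app:th2}. It shows that every upper bound on $\Nd_\alpha$ also holds for the event-triggered controller \eqref{SD}, \eqref{ET}.

\section{Generic systems}\label{sec:3}
With more inputs and outputs, far fewer than $n-1$ delays are typically enough. Transposition preserves $\Nd_\alpha$, so in this section we assume that $m\le l$.

\subsection{Sufficient and necessary numbers of delays}
\begin{theorem}\label{th:3}
Let $m\le l$ and $N\ge0$.
\begin{itemize}
\item[(i)] Suppose that
\begin{equation}\label{suff}
n<ml+Nm(l-1),
\end{equation}
or that $m=1$ and $n\le l+N(l-1)$. Then a generic system \eqref{sys} has $\Nd_\alpha\le N$ for every $\alpha\ge0$. The $N$ delays can be taken arbitrarily small.
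\item[(ii)] Suppose that
\begin{equation}\label{nec}
n>ml+m+N(ml+1),
\end{equation}
or that $m=1$ and $n>l+N(l-1)$. Then there are a nonempty open set of systems \eqref{sys} and $h_0>0$ with the following property. No system in this set is exponentially stabilized by \eqref{ctrl}, or by \eqref{SD} with $\sigma=0$ and $h<h_0$, whatever the gains and the $N$ delays are.
\end{itemize}
In particular, for $m=1$ and $n,l\ge2$, the least number of delays that stabilizes a generic system is
\begin{equation}\label{exact}
\Bigl\lceil\frac{n-l}{l-1}\Bigr\rceil .
\end{equation}
\end{theorem}

See Appendix~\ref{app:th3} for the proof. Part (i) combines Lemma~\ref{lem:trade} with a perturbation of a dependent compensator, a device from \cite{Wang,RSW}. Part (ii) follows the principle of Byrnes and Anderson \cite{BA} that generic stabilizability forces a form of pole assignment. The additional difficulty is that the delays are free parameters and may be arbitrarily large.

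\begin{remark}
For $N=0$, condition \eqref{suff} is Wang's condition $n<ml$. For a generic single-input system, a dynamic compensator of order $\lceil(n-l)/l\rceil$ assigns all the poles \cite{BP}. By \eqref{exact}, using delays instead of controller states replaces $l$ by $l-1$ in the denominator. For $m=l=1$ and $n\ge2$, no number of delays is generically enough.
\end{remark}

\begin{remark}
We do not find the exact threshold for $m\ge2$. For large $n$, the generic number of delays lies between approximately $n/(ml+1)$ and $n/(ml-m)$.
\end{remark}

\subsection{Example}
Take $n=20$, $m=1$, and $l=4$. A generic system has $r=1$, so the controller with $r-1$ derivatives is just $u=K_0y$. By Theorem~\ref{th:3}, six delays give a generic system any decay rate, while five delays fail to stabilize an open set of systems. For $n=100$ and $m=l=4$, eight delays are generically enough and four are not.

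\section{Systems with unstable blocking zeros}\label{sec:4}
Let \eqref{sys} be minimal. Denote by $Z$ the set of its blocking zeros and by $Z_+$ those with $\re z>0$. A blocking zero is not a pole, so $a(z)\ne0$ on $Z$. By \eqref{chi}, $\chi_K(z)=a(z)$ on $Z$ for every controller. Hence, stability requires
\begin{equation}\label{PIP}
a(z)>0\quad\text{for all real }z\in Z_+,
\end{equation}
which is the parity interlacing property of \cite{Youla}. For $Z_+\ne\emptyset$, define
\begin{equation*}
\Lambda=\ln\frac{\max_{z\in Z}|a(z)|}{\min_{z\in Z_+}|a(z)|}.
\end{equation*}

\subsection{Two-sided bounds}
\begin{theorem}\label{th:4}
Let \eqref{sys} be minimal. Assume that its blocking zeros are simple, that none of them is on the imaginary axis, and that $Z_+\ne\emptyset$. Then $\Nd_0<\infty$ if and only if \eqref{PIP} holds. In this case, with $\rho=\min\{m,l\}$,
\begin{equation}\label{twosided}
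\binom{\Nd_0+\rho}{\rho}\ge\frac{c_1\Lambda}{n},\qquad \Nd_0\le c_2(n+\Lambda),
\end{equation}
where $c_1,c_2>0$ depend only on $Z$. In particular, if $m=1$ or $l=1$, then
\begin{equation*}
c_1\Lambda/n-1\le\Nd_0\le c_2(n+\Lambda).
\end{equation*}
\end{theorem}

See Appendix~\ref{app:th4} for the proof.

\begin{remark}
The lower bound in \eqref{twosided} concerns \eqref{ctrl} and, through Theorem~\ref{th:2}(ii), its sampled-data implementations. Unlike Theorem~\ref{th:3}(ii), it is not claimed for gains that are redesigned for each $h$. Our upper bounds minimize neither the gains nor the sampling rate, and both may be large.
\end{remark}

\subsection{Example}
For $0<\varepsilon<1$, consider
\begin{equation*}
G(s)=\frac{s^2-1}{(s-1+\varepsilon)(s-2)^2}.
\end{equation*}
Here $Z=\{-1,1\}$, $a(1)=\varepsilon>0$, and $\Lambda=\ln(9(2-\varepsilon)/\varepsilon)$. By Theorem~\ref{th:4}, every such system can be stabilized by \eqref{ctrl}, and the number of delays that it needs is of exact order $\ln(1/\varepsilon)$ as $\varepsilon\to0$.

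The order of a stable dynamic controller may also be unbounded for systems of a fixed order \cite{Smith}, but this is not what happens here. Take $f=s+16/\varepsilon-1$ and $g=(af-(s+1)^4)/(s-1)$, which is a polynomial of degree at most two. For every $\varepsilon$, the stable second-order controller $g/((s+1)f)$ gives the characteristic polynomial $(s+1)^5$. Thus, no bounded number of delays can replace two controller states on this family.

\appendices
\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}
Since $\chi/p_0\to1$ along the positive axis, $\chi>0$ on $[0,\infty)$. Let $J\ge1$. The function $e^{-\theta_Js}\chi(-s)/\chi(s)$ is bounded and analytic on $\Cp$ and has modulus one on the imaginary axis. Hence, its modulus is at most one on $\Cp$. Differentiating the logarithm of the modulus across the axis gives
\begin{equation*}
\re(\chi'/\chi)\ge-\theta_J/2
\end{equation*}
on the axis. Since $\chi'/\chi$ is bounded and analytic, this holds on $\Cp$. Therefore, $\chi_1=(1+\partial/\theta_J)\chi$ satisfies $\re(\chi_1/\chi)\ge1/2$. It meets the assumptions of the lemma with $D$ reduced by one.

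After $D-d_0$ such steps we arrive at the stated polynomial, which is therefore Hurwitz. Its argument on $\Cp$ is at most $d_0\pi/2$ in modulus, and each step changes the argument by less than $\pi/2$. Thus, $|\arg\chi|\le D\pi/2$. For $D>0$, the function $g=\chi^{1/D}$ has a nonnegative real part, and the Schwarz--Pick inequality $|g'(s)|\le\re g(s)/\re s$ gives \eqref{logder}. The case $D=0$ is trivial.

\section{Proof of Lemma~\ref{lem:trade}}\label{app:trade}
We modify $K$ several times. Each modification depends on a small parameter and tends to the previous $K$ locally uniformly. Therefore, $\chi_K$ remains free of zeros in $\Cp$ once we show that $I-KG$ is invertible for $s\in\Cp$, $|s|\ge R$, with $R$ independent of the parameter. All $O(\cdot)$ estimates below are uniform in that parameter. Recall that $G=CA^{r-1}Bs^{-r}+O(|s|^{-r-1})$.

First, replace $s$ in every $\tilde K_j$ by $(1-e^{-\varepsilon s})/\varepsilon$, whose modulus on $\Cp$ is at most $|s|$. Then $I-KG$ equals $I+O(1/|s|)$ if $d<r$ and $s^{d-r}(H+O(1/|s|))$ if $d\ge r$, as required. Now $K$ is a polynomial of degree at most $d$ plus at most $Jd$ pure delays.

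It remains to show that $d\ge1$ can be reduced by one at the cost of one delay. Put $\phi_0(w)=e^{-w}$ and
\begin{equation*}
\textstyle\phi_d(w)=d\int_0^1(1-t)^{d-1}e^{-wt}dt,\qquad d\ge1.
\end{equation*}
For $d\ge1$ we have $\phi_d(0)=1$, $|\phi_d|<1$ elsewhere on $\Cp$, $\phi_d\to0$ at infinity in $\Cp$, and
\begin{equation*}
w\phi_d(w)=d(1-\phi_{d-1}(w)).
\end{equation*}
These properties give, on $\Cp$,
\begin{align}
|\phi_d(w)|&\ge c/(1+|w|),&&d\ge2,\label{phi1}\\
|1+\lambda\phi_d(w)|&\ge c(\lambda)>0,&&d\ge1,\ \lambda>-1.\label{phi2}
\end{align}
Inequality \eqref{phi2} is clear for $|\lambda|<1$. For $\lambda>0$ and $w\ne0$, write $w(1+\lambda\phi_d)=w+\lambda d(1-\phi_{d-1})$. Its real part vanishes only if $\phi_{d-1}(w)=1$, and then it equals $w\ne0$.

Replace $\bar K_ds^d$ by $\bar K_ds^d\phi_d(\tau s)$. By Taylor's formula, this is the substitution \eqref{Taylor}. The other terms of $K$ are $O(|s|^{d-1})$. Hence, $I-KG$ equals
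\begin{equation*}
\begin{array}{ll}
I+O(1/|s|),&d<r,\\
I+\phi_d(\tau s)(H-I)+O(1/|s|),&d=r,\\
s^{d-r}\phi_d(\tau s)\bigl[H+O(1/|s|+\tau)\bigr],&d>r,
\end{array}
\end{equation*}
where the last line uses \eqref{phi1}. By \eqref{phi2} and the assumption on $H$, these matrices are invertible for large $|s|$ and small $\tau$.

The new controller has one more delay. Its polynomial part has degree at most $d-1$ and the top coefficient $(d/\tau)\bar K_d+\bar K_{d-1}$. If $d-1\ge r$, the new matrix \eqref{H} is $(d/\tau)(H+O(\tau))$. It is real and has distinct positive eigenvalues for small $\tau$. Induction on $d$ completes the proof.

\section{Proof of Theorem~\ref{th:1}}\label{app:th1}
We first reduce the problem to one input and two outputs.

\begin{lemma}\label{lem:red}
Let \eqref{sys} be minimal and $\mu=n-r-\deg\beta$. There are $E_0,E_1,E_2\in\R^{m\times l}$ and coprime real polynomials $b_1,b_2$, with $b_1$ monic of degree $\mu$ and $\deg b_2<\mu$, such that for all scalar functions $k_1,k_2$
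\begin{equation}\label{affine}
\chi_{E_0+k_1E_1+k_2E_2}=a_0-\beta(b_1k_1+b_2k_2),\quad a_0=\chi_{E_0}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a minimal system, some $E_0$ makes the eigenvalues of $A+BE_0C$ distinct \cite{DW}. The new transfer matrix $G_0=G(I-E_0G)^{-1}$ has the same $r$ and $\beta$, and every root of $a_0$ is its pole. Therefore, $G_0=\beta\mathcal B/a_0$, where the polynomial matrix $\mathcal B$ has degree $\mu$ and vanishes nowhere.

If $G_0$ has normal rank one, let $\mathcal E=\R^{m\times l}$. Otherwise, the complex pairs $(s,v)$ with $\mathcal B(s)v=0$ form a variety of dimension at most $m-1$. Then there is a real $v$ such that $\mathcal Bv$ has degree $\mu$ and vanishes nowhere, and we let $\mathcal E=\{vk\mid k\in\R^{1\times l}\}$. In both cases, $KG_0$ has rank at most one when $K$ is a combination of elements of $\mathcal E$. Hence, $\chi_{E_0+K}=a_0-\beta\operatorname{tr}(K\mathcal B)$.

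The polynomials $\operatorname{tr}(E\mathcal B)$, $E\in\mathcal E$, form a real vector space with no common root and with maximal degree $\mu$. Choose in it a monic $b_1$ of degree $\mu$ and a $b_2$ that vanishes at no root of $b_1$. Subtracting a multiple of $b_1$ gives $\deg b_2<\mu$.
\end{IEEEproof}

The right side of \eqref{affine} is the characteristic function of the single-input system $\col\{\beta b_1,\beta b_2\}/a_0$ under the controller $[k_1,k_2]$. For this system, $CA^{r-1}B=\col\{1,0\}$. A controller with $N$ delays for it gives one for \eqref{sys}.

Let $d\ge\max\{\mu-1,0\}$. By coprimeness, every polynomial $g$ of degree at most $\mu+d$ can be written as
\begin{equation}\label{Bezout}
g=b_1k_1+b_2k_2,\qquad \deg k_1\le d,\quad\deg k_2<\mu.
\end{equation}
The coefficient of $s^d$ in $k_1$ equals that of $s^{\mu+d}$ in $g$.

By shifting, assume that $\alpha=0$, so that $\beta$ is Hurwitz. Take $d=\max\{r-1,\mu-1\}$ and $g=-\gamma(s+1)^{\mu+d}$. Then \eqref{affine} becomes $a_0+\gamma\beta(s+1)^{\mu+d}$. The second term is Hurwitz and has degree $n-r+d\ge n-1$. Hence, the sum is Hurwitz for large $\gamma>0$. If $d\ge r$, the scalar $H$ equals $1+\gamma$ or $\gamma$. Lemma~\ref{lem:trade} with $J=0$ gives the result.

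\section{Proof of Theorem~\ref{th:2}}\label{app:th2}
(i) Let $h\le1$ and $\bar\tau=2\tau_N+2$. Rule \eqref{ET} gives $|\hat u_k-u_k|\le\sqrt\sigma|u_k|$. Therefore, $|\dot x(t)|$ is bounded by $c$ times the maximum of $|x|$ over the preceding $\tau_N+1$ time units. For $t\in[t_k,t_{k+1})$, the instants $t_k-q_ih$ and $t-\tau_i$ differ by at most $h$. Hence, for $t\ge\bar\tau$ the input differs from \eqref{ctrl} by at most $c(h+\sqrt\sigma)\max_{[t-\bar\tau,t]}|x|$.

The fundamental matrix of \eqref{sys}, \eqref{ctrl} decays at a rate greater than $\alpha$ \cite{Hale}. Put $W(t)=\max_{0\le\xi\le t}e^{\alpha\xi}|x(\xi)|$. Gronwall's inequality on $[0,\bar\tau]$ and the variation of constants formula give
\begin{equation*}
W(t)\le c|x(0)|+c(h+\sqrt\sigma)W(t),
\end{equation*}
which proves (i).

(ii) The functions \eqref{chih} have no zeros in $\re s>-\alpha'$ and converge to $\chi_K$ locally uniformly. The claim follows from Hurwitz's theorem.

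\section{Proof of Theorem~\ref{th:3}}\label{app:th3}
For $n\ge m$, put $\nu_j=\lfloor(n+j-1)/m\rfloor$, $j=1,\dots,m$. These numbers sum to $n$ and are the controllability indices of a generic system. Up to changes of the state and input coordinates, every system with these indices is the controller-form realization of $G=QP^{-1}$ \cite[Sec.~6.4]{Kailath}. Here the $j$th column of the $m\times m$ polynomial matrix $P$ is $s^{\nu_j}e_j$ plus lower terms, and the $j$th column of the $l\times m$ matrix $Q$ has degree less than $\nu_j$. For this realization,
\begin{equation*}
\chi_K=\det(P-KQ),\qquad CB=Q_{\rm top},
\end{equation*}
where $Q_{\rm top}$ collects the coefficients of $s^{\nu_j-1}$ in the columns of $Q$. We use standard facts on the dimension of semialgebraic sets \cite{BCR}.

\subsection*{Part (i)}
If $n\le l$, a generic $C$ is injective and state feedback applies. If $N=0$ and $n<ml$, the claim is the pole placement theorem of \cite{Wang}. Thus, let $N\ge1$ and $n>l$. Put $\delta_j=\nu_j+N-1$. The assumption on $n$ gives
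\begin{equation}\label{count}
l(N+1)\ge\delta_1+1,\quad\text{strictly if }m\ge2.
\end{equation}
Let $K$ be a polynomial matrix of degree at most $N$. The $j$th column of $P-KQ$ has degree at most $\delta_j$. The coefficients of $s^{\delta_j}$ in these columns form the matrix $H=H(K)$ of \eqref{H} with $d=N$ and $r=1$.

Separate the first columns: $P=[P_1,P']$, $Q=[Q_1,Q']$, and $Q_{\rm top}=[q,Q'_{\rm top}]$. We claim that the following holds for almost all $(P,Q)$.
\begin{itemize}
\item[(a)] The map $k\mapsto kQ_1$ takes the rows of degree at most $N$ onto the polynomials of degree at most $\delta_1$.
\item[(b)] There is a $K^*$ of degree at most $N$ such that $K^*Q_1=P_1$ and $H(K^*)$ has $m-1$ distinct positive eigenvalues.
\item[(c)] For this $K^*$, the matrix $M'=P'-K^*Q'$ has rank $m-1$ at every $s\in\C$.
\end{itemize}

By \eqref{count}, condition (a) holds when the entries of $Q_1$ are $s^{\min\{(i-1)(N+1),\nu_1-1\}}$, $i=1,\dots,l$. Hence, it holds for almost all $Q_1$. It implies that $q\ne0$ and that $K^*Q_1=P_1$ is solvable. This is all that is needed for $m=1$.

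Let $m\ge2$ and fix $Q_1$ satisfying (a). By \eqref{count}, there is a nonzero row $k$ of degree at most $N$ with $kQ_1=0$. Multiplying it by a power of $s$, we may assume that its coefficient $k_N$ of $s^N$ is nonzero. Note that $k_Nq=0$.

If $K^*Q_1=P_1$, the first column of $H(K^*)$ is zero. Its lower right block of size $m-1$ is $-\hat KQ'_{\rm top}$, plus $I$ if $N=1$. Here $\hat K$ consists of the last $m-1$ rows of the coefficient of $s^N$ in $K^*$. Adding $\col\{0,w\}k$ to $K^*$, with $w\in\R^{m-1}$, preserves $K^*Q_1$ and subtracts $wk_NQ'_{\rm top}$ from this block. Thus, (b) holds if the pair $(k_NQ'_{\rm top},\hat KQ'_{\rm top})$ is observable.

Consider the vector space formed by $Q'_{\rm top}$ and the last $m-1$ rows of $K^*$, where each of these rows times $Q_1$ has degree less than $\nu_1$. The observability determinant is a polynomial on this space, and we show that it is nonzero. Every constant row orthogonal to $q$ is the top coefficient of an admissible row, since $q\ne0$ allows us to cancel the powers $s^{\delta_1-1},\dots,s^{\nu_1}$ successively by lower coefficients. As $l\ge m$, we can make $k_N$ and the first $m-2$ rows of $\hat K$ linearly independent. Taking their right inverse for $Q'_{\rm top}$ puts the pair in the observable companion form.

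By (a), this space is mapped linearly onto the space of $Q'_{\rm top}$ and the last $m-1$ entries of $P_1$. For almost all values of these parameters, the determinant does not vanish identically on the fiber. This proves (b).

Condition (b) does not involve the constant term of $P'$. Rank-deficient complex $m\times(m-1)$ matrices have codimension two, while $s$ ranges over a line. Hence, for a fixed $K^*$, (c) holds for almost every such constant term. The set defined by (a)--(c) is semialgebraic, so Fubini's theorem proves the claim. The corresponding triples $(A,B,C)$ form a dense semialgebraic set, and therefore a generic one.

Now assume (a)--(c), and put $\delta=\sum_j\delta_j$. By (b), $M'$ is column reduced with column degrees $\delta_2,\dots,\delta_m$. Consider the map $v\mapsto\det[v,M']$ on polynomial columns of degree at most $\delta_1$. By (c), its kernel consists of the columns $M'w$ with polynomial $w=\col\{w_2,\dots,w_m\}$. Column reducedness gives $\deg w_j\le\delta_1-\delta_j\in\{0,-1\}$. Thus, the rank of the map is
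\begin{equation*}
\textstyle m(\delta_1+1)-\sum_{j\ge2}(\delta_1-\delta_j+1)=\delta+1,
\end{equation*}
and it is onto the polynomials of degree at most $\delta$.

Choose $v$ with $\det[v,M']=(s+\alpha+1)^\delta$. By (a), there is a $\Delta$ of degree at most $N$ with $\Delta Q_1=-v$. For $K=K^*+\varepsilon\Delta$,
\begin{equation*}
\varepsilon^{-1}\chi_K=\det[v,M'-\varepsilon\Delta Q']\to(s+\alpha+1)^\delta,\quad\varepsilon\to0.
\end{equation*}
Since $\deg\chi_K\le\delta$, all its roots lie in $\re s<-\alpha$ for small $\varepsilon>0$. Its leading coefficient is $\det H(K)=\varepsilon+O(\varepsilon^2)>0$. Hence, the zero eigenvalue of $H(K^*)$ becomes positive, and $H(K)$ has $m$ distinct positive eigenvalues. Lemma~\ref{lem:trade}, applied to the shifted system, proves (i).

\subsection*{Part (ii)}
Put $\kappa(K)=\Pl([I,-K])$ and $J=\binom{N+m}{m}$. By the Cauchy--Binet formula, $\chi_K=\langle\kappa(K),\pi\rangle$, where $\pi=a\Pl(\col\{I,G\})$ is a polynomial vector. For a controller with $N$ delays, $\kappa(K(s))$ is a combination of at most $J$ exponentials. Their exponents are sums of at most $m$ delays.

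Suppose that (ii) is false, and fix an arbitrary system $(A,B,C)$. There are $(A_k,B_k,C_k)\to(A,B,C)$ such that $(A_k+kI,B_k,C_k)$ is stabilized either by \eqref{ctrl} or by \eqref{SD} with a period $h_k<k^{-2}$. Let $\chi_k(s)$ be the corresponding function \eqref{chi} or \eqref{chih} evaluated at $s+k$. Then
\begin{equation*}
\chi_k(s)=\langle\kappa(K_k(s)),\pi_k(s)\rangle,
\end{equation*}
where $K_k$ has $N$ delays and $\pi_k\to\pi$ locally uniformly. The vector $\pi_k$ is a polynomial of degree at most $n$ in $s$ or in $e^{-h_ks}$, respectively.

Lemma~\ref{lem:phase} applies to $\chi_k(s-k)$ with $D\le(n+1)J$. In the sampled case we use that \eqref{chih} is a polynomial in $e^{-h_ks}$ with a positive constant term and no roots in the closed unit disk. We obtain $\chi_k(0)>0$ and $|\chi_k'/\chi_k|\le D/(k+\re s)$. Therefore,
\begin{equation}\label{flat}
\chi_k/\chi_k(0)\to1\quad\text{locally uniformly.}
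\end{equation}

\textit{Removing the long delays.} Passing to a subsequence, assume that each delay either tends to zero or stays above some $c>0$. Obtain $K_k^0$ from $K_k$ by deleting the delays of the second kind, and put $\chi_k^0=\langle\kappa(K_k^0),\pi_k\rangle$. The difference $\chi_k-\chi_k^0$ is a sum of at most $(n+1)J$ terms $p(s)e^{-\theta s}$ with $\theta\ge c$ and $\deg p\le n$. It is annihilated by $\mathcal L_k=\prod_\theta(1+\partial/\theta)^{n+1}$. Along a subsequence, $\mathcal L_k$ converges to a polynomial $\mathcal L$ in $\partial$ with constant term one. By \eqref{flat}, $\mathcal L_k\chi_k^0/\chi_k(0)\to1$.

\textit{The limit controller.} The vector $\kappa(K_k^0(s))$ solves a linear differential equation of order $J$ whose characteristic roots tend to zero. Let $R_k\ge1$ be the norm of its derivatives of orders $0,\dots,J-1$ at $s=0$. Along a subsequence, $\kappa(K_k^0)/R_k$ converges locally uniformly to a polynomial vector $\kappa^*\ne0$ of degree less than $J$. Consequently, $\mathcal L\langle\kappa^*,\pi\rangle$ equals the constant $\lim\chi_k(0)/R_k\ge0$. Since $\mathcal L$ preserves the leading term of a polynomial,
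\begin{equation}\label{const}
\langle\kappa^*,\pi\rangle\ \text{is a nonnegative constant.}
\end{equation}
It remains to find a system for which \eqref{const} is impossible.

\textit{One input.} For $m=1$ we have $\kappa^*=[\gamma,-k_1,\dots,-k_l]$ with a constant $\gamma\ge0$ and $\deg k_j\le N$. If $n>l+N(l-1)$, take the strictly proper system
\begin{equation*}
G_j(s)=\frac{s^{1+(j-1)(N+1)}}{s^n-1},\qquad j=1,\dots,l.
\end{equation*}
Then $\langle\kappa^*,\pi\rangle=\gamma(s^n-1)-\sum_jk_js^{1+(j-1)(N+1)}$. At $s=0$, \eqref{const} shows that $\gamma$ and the constant both vanish. The terms of the sum involve disjoint powers of $s$, so all $k_j=0$. This contradicts $\kappa^*\ne0$.

\textit{The general case.} Assume \eqref{nec}. The derivatives of $\kappa(K(s))$ at zero are polynomials in the $ml(N+1)+N$ gains and delays. Normalization and closure do not increase the dimension. Hence, all possible limits $\kappa^*$ lie in a semialgebraic set $X$, independent of the system, with
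\begin{equation*}
\dim X\le ml(N+1)+N<n-m.
\end{equation*}
We may also require that each element of $X$ is nonzero and that each of its values is the vector of maximal minors of an $m\times(m+l)$ matrix. The latter condition is closed and algebraic.

Let $\mathcal V$ be the vector space of matrices $M=\col\{P,Q\}$ whose $j$th column has degree at most $\nu_j$ in $P$ and less than $\nu_j$ in $Q$. For $\kappa^*\in X$, the complex $M\in\mathcal V$ for which $\langle\kappa^*,\Pl(M)\rangle$ is constant form an algebraic cone $Y(\kappa^*)$. We show that its codimension is at least $n-m$. It suffices to find a linear subspace of dimension $n-m$ that meets it only at zero.

Choose $s_0$ with $\kappa^*(s_0)=\Pl(W)\ne0$, and let $W^+$ be a right inverse of $W$. Let $f(\xi)$ range over the complex polynomials of degree at most $n-m$ with $f(0)=0$. Regard $\C[\xi]$ as a module over $\C[s]$ with $s=\xi^m$ and the basis $1,\xi,\dots,\xi^{m-1}$. Let $T_f(s)$ be the matrix of multiplication by $f$. Its $j$th column has degree less than $\nu_j$, and
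\begin{equation*}
\textstyle\det T_f(\xi^m)=\prod_{\omega^m=1}f(\omega\xi)
\end{equation*}
is nonconstant for $f\ne0$. The matrices $M_f(s)=W^+T_f((s-s_0)/t)$ form a subspace of $\mathcal V$ of dimension $n-m$. As $t\to0$,
\begin{equation*}
\langle\kappa^*,\Pl(M_f)\rangle(s_0+ts)\to\det T_f(s)
\end{equation*}
coefficientwise, uniformly for $f$ in the unit sphere. For small $t$, this subspace therefore meets $Y(\kappa^*)$ only at zero.

The real points of all the cones $Y(\kappa^*)$, $\kappa^*\in X$, thus form a semialgebraic set of dimension less than $\dim\mathcal V$. Choose a real $M$ outside this set with $P$ column reduced and of column degrees $\nu_j$. It defines a system of order $n$ whose $\pi$ is a nonzero multiple of $\Pl(M)$. For this system, \eqref{const} fails for every $\kappa^*\in X$.

\section{Proof of Theorem~\ref{th:4}}\label{app:th4}
Put $\eta=2\max_{z\in Z}|z|$, and let $n_z$ be the number of blocking zeros. The constants in this appendix depend only on $Z$, except that those in Lemma~\ref{lem:Bessel} also depend on $\varepsilon$.

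\subsection*{Lower bound}
Let a controller with $N$ delays stabilize the system. Then $\chi=\chi_K$ satisfies Lemma~\ref{lem:phase} with $d_0=n$ and $D\le n\binom{N+\rho}{\rho}$. In particular, \eqref{PIP} holds. Fix $z\in Z$. Since $G(z)=0$, treating the exponentials in \eqref{chi} as independent variables gives
\begin{equation*}
p_0(z)=a(z),\qquad p_j(z)=0\quad(j\ge1).
\end{equation*}

With $\theta_0=0$, approximate $\chi(z+t)$ by
\begin{multline*}
\textstyle\sum_{j=0}^Jp_j\bigl(z+\frac{1-e^{-\varepsilon t}}{\varepsilon}\bigr)e^{-\theta_j(z+t)}\\
\textstyle=\sum_{j=0}^J\sum_{i=0}^{d_j}c_{ji}e^{-(\theta_j+i\varepsilon)t}.
\end{multline*}
This sum has $L=D+1$ terms. For small $\varepsilon$, its exponents are ordered lexicographically in $(j,i)$. Since $\sum_ic_{ji}=p_j(z)e^{-\theta_jz}$, a partial sum of the coefficients that ends at $(j,d_j)$ equals $a(z)$. A partial sum that ends at $(j,k)$ with $k<d_j$ is a nonzero constant times
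\begin{equation*}
\textstyle\varepsilon^{-d_j}\bigl[(-1)^k\binom{d_j-1}{k}+O(\varepsilon)\bigr],
\end{equation*}
so its modulus tends to infinity. Apply Lemma~\ref{lem:Turan} with $M=L$ at the points $t=\nu\eta/L$, and let $\varepsilon\to0$. We obtain
\begin{equation*}
\max_{\eta\le t\le2\eta}|\chi(z+t)|\ge(16e)^{-D-1}|a(z)|.
\end{equation*}

Let $z_+\in Z_+$. The segment from $z_+$ to $z+t$ has length at most $3\eta$ and lies in $\re s\ge\re z_+$. By \eqref{logder},
\begin{equation*}
|\chi(z+t)|\le e^{3\eta D/\re z_+}|a(z_+)|.
\end{equation*}
The last two inequalities give $\Lambda\le cD$, which is the first bound in \eqref{twosided}.

\subsection*{Upper bound}
We construct a characteristic function from two factors. On $Z$, one of them behaves like $e^{2Ts}$ and can be adjusted, and the other behaves like $e^{-2Ts}$. Let $V$ be the real space of vectors $(\xi_z)_{z\in Z}$ with $\xi_{\bar z}=\bar\xi_z$, equipped with the maximum norm.

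\begin{lemma}\label{lem:Hur}
There are $\varepsilon,c>0$ such that, for $T\ge c$ and $\xi\in V$ with $\|\xi\|\le\varepsilon T$, some real Hurwitz polynomial $p$ of degree at most $cT$ with a positive leading coefficient satisfies $p(z)=e^{2Tz+\xi_z}$ on $Z$.
\end{lemma}
\begin{IEEEproof}
Let $S$ be the set of $\xi\in V$ such that $e^{\xi_z}=p(z)$ on $Z$ for a real Hurwitz $p$ with a positive leading coefficient. It is closed under addition, and the degrees add up. It contains $\pm\mathbf 1$ and the vectors
\begin{equation*}
\psi(\zeta)_z=\ln(1+\zeta z)+\ln(1+\bar\zeta z),\quad\re\zeta>0,\ |\zeta|<1/\eta.
\end{equation*}

The vector $\mathbf z=(z)_{z\in Z}$ is interior to the convex cone generated by these vectors. Otherwise, some linear functional $\lambda\ne0$ is nonnegative on the cone and has $\lambda(\mathbf z)\le0$. Then $\lambda(\mathbf 1)=0$. The componentwise powers of $\mathbf z$ span $V$, so there is a least $k\ge1$ with $\lambda(\mathbf z^k)\ne0$. We have
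\begin{equation*}
\textstyle\lambda(\psi(\zeta))=\frac2k(-1)^{k-1}\lambda(\mathbf z^k)\re\zeta^k+O(|\zeta|^{k+1}).
\end{equation*}
This is negative for some small $\zeta$ with $\re\zeta>0$, both for $k=1$ and for $k\ge2$, which is a contradiction.

Thus, a ball of some radius $2\varepsilon$ around $2\mathbf z$ consists of combinations of finitely many fixed elements of $S$ with bounded nonnegative weights. Multiply by $T$ and round the weights down. Every vector within $2\varepsilon T$ of $2T\mathbf z$ is then an element of $S$ of degree $O(T)$ plus an error of norm at most some $c_0$.

Perturbing the $n_z$ lower coefficients of $(1+s/\eta)^{n_z}$ shows that $S$ contains a ball whose elements have degree $n_z$. A fixed multiple of it is a ball in $S$ of radius $c_0$ or more, with some center $\xi^0$. For large $T$, apply the rounding to $2T\mathbf z+\xi-\xi^0$ and absorb the error in this ball.
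\end{IEEEproof}

The second factor is built from the remainder of the Pad\'e approximation of the exponential. Such remainders were used as stable quasi-polynomials in \cite{BMN}. The bound on the roots of Bessel polynomials that we use below is classical \cite{Grosswald}.

\begin{lemma}\label{lem:Bessel}
For every $\varepsilon>0$ there is a $c$ such that, for each $T\ge1$, some function
\begin{equation*}
F=F_0+\beta\,(F_1e^{-2Ts}+F_2e^{-4Ts})
\end{equation*}
with real polynomials $F_j$ has the following properties. The leading coefficient of $F_0$ is positive, $2T\le\deg F_0\le cT$, and $\deg(\beta F_j)<\deg F_0$ for $j=1,2$. The function $F$ has no zeros in $\re s>-\eta$, and
\begin{equation}\label{Fest}
\bigl|\ln|F(z)e^{2Tz}|\bigr|\le\varepsilon T+c,\qquad z\in Z.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take a large $\omega\ge1$ and $L=\lceil T\omega^{3/2}\rceil$. Let $\vartheta(x)$ be the reverse Bessel polynomial, which is the monic solution of degree $L$ of
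\begin{equation*}
x\vartheta''-2(x+L)\vartheta'+2L\vartheta=0.
\end{equation*}
It has $\vartheta'(0)=\vartheta(0)\ne0$ and simple roots $x_k$. At a root $x_1$ of least modulus, the equation gives $x_1+L=\sum_{k\ne1}(1-x_k/x_1)^{-1}$. Each summand has real part at most $1/2$, so all the roots satisfy $|x_k|\ge L/2$. Hence, for $|x|\le L/4$,
\begin{equation}\label{theta}
\Bigl|\frac{\vartheta'(x)}{\vartheta(x)}-1\Bigr|=\Bigl|\sum_k\frac{x}{x_k(x-x_k)}\Bigr|\le\frac{8|x|}{L}.
\end{equation}

The functions $v(x)=\vartheta(x)e^{-x}$ and $w(x)=v(-x)-v(x)$ are independent solutions of $(x^{-2L}f')'=x^{-2L}f$. Their Wronskian $w'v-wv'$ is a nonzero multiple of $x^{2L}$. Since $w$ is odd, the power series recursion gives $w=O(x^{2L+1})$. For either solution,
\begin{equation*}
\tfrac{d}{dt}\bigl[t^{-2L}f'(tx)\overline{f(tx)}\bigr]=t^{-2L}\bigl(x|f(tx)|^2+\bar x|f'(tx)|^2\bigr).
\end{equation*}
Integrate this over $(0,1)$ for $w$ and over $(1,\infty)$ for $v$. It follows that, for $\re x>0$, neither function vanishes and
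\begin{equation*}
\re(w'/w)>0,\qquad\re Y_0>0,\qquad Y_0=-v'/v=1-\vartheta'/\vartheta.
\end{equation*}

Put $x(s)=T(s+\eta+\mathrm i\omega)$. The points $x(z)$, $z\in Z$, lie in $\re x>0$. There is a rational $Y$ of degree at most $n_z$ that is analytic with a positive real part in $\re x>0$ and agrees with $Y_0$ at these points and at infinity. To obtain it, run $n_z$ steps of Schur's algorithm on $(1-Y_0)/(1+Y_0)$ at these points. This function vanishes at infinity, so every remainder has modulus less than one there. Replace the last remainder by its value at infinity and reverse the steps.

Since $Y(\infty)=1$, we have $Y=\Psi/\Phi$ with coprime monic polynomials of equal degree. Define
\begin{equation*}
E(x)=e^{-x}(\Phi w'+\Psi w)=E_0(x)-\Phi\vartheta\,(Y-Y_0)\,e^{-2x},
\end{equation*}
where $E_0$ is a polynomial of degree $L+\deg\Phi$. The polynomial $\Phi\vartheta(Y-Y_0)$ has a smaller degree and vanishes at the points $x(z)$. For $\re x>0$, we have $E=e^{-x}\Phi w\,(w'/w+Y)\ne0$. At the points $x(z)$,
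\begin{equation*}
E=\Phi\,(w'v-wv')/\vartheta=\mathrm{const}\cdot\Phi x^{2L}/\vartheta .
\end{equation*}

Let $F(s)$ be a positive multiple of $E(x(s))\overline{E(x(\bar s))}$. Since the roots of $\beta$ are simple and $Z$ is symmetric, $F$ has all the stated properties except possibly \eqref{Fest}. On $Z$, it is a positive multiple of $g(s)=g_1(s)\overline{g_1(\bar s)}$, where $g_1=(\Phi x^{2L}/\vartheta)\circ x$. We scale $F$ so that $F(z)=g(z)/g(0)$ on $Z$.

Let $|s|\le\eta/2$. For large $\omega$ we have $|x(s)|\le L/4$, and the roots of $\Phi(x(s))$ lie in $\re s\le-\eta$. By \eqref{theta},
\begin{align*}
\frac{g'}{g}&=\frac{4L(s+\eta)}{(s+\eta)^2+\omega^2}-2T+O\Bigl(\frac{T^2\omega}{L}\Bigr)+O(1)\\
&=-2T+O(T\omega^{-1/2})+O(1),
\end{align*}
where the implied constants depend only on $Z$. Integrating from $0$ to $z$ and fixing a large $\omega$ gives \eqref{Fest}.
\end{IEEEproof}

Now assume \eqref{PIP}. Put $a_*=\max_Z|a|$ and $Z_-=Z\setminus Z_+$, and let $\beta_-=\prod_{z\in Z_-}(s-z)$. Let $\tilde a$ be the real polynomial of degree less than $\deg\beta_-$ that equals $a/a_*$ on $Z_-$, with $\tilde a=0$ if $Z_-$ is empty. Its coefficients are bounded in terms of $Z$. Hence, for some $\gamma>0$ depending only on $Z$, the polynomial $b=\beta_-+\gamma\tilde a$ is Hurwitz and satisfies $|b-\beta_-|\le|\beta_-|/2$ on $Z_+$. The numbers
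\begin{equation*}
t_z=\frac{a(z)}{a_*b(z)},\qquad z\in Z,
\end{equation*}
equal $1/\gamma$ on $Z_-$. They are positive for real $z$ by \eqref{PIP}, and $|\ln|t_z||\le\Lambda+c$ on $Z$.

Take $\varepsilon$ from Lemma~\ref{lem:Hur} and $F$ from Lemma~\ref{lem:Bessel} with $\varepsilon/2$. The function $F$ is positive on $(-\eta,\infty)$. Thus, we can choose the logarithms $\xi_z=\ln\bigl(t_z/(F(z)e^{2Tz})\bigr)$ so that $\xi\in V$ and $|\operatorname{Im}\xi_z|\le\pi$. Then $\|\xi\|\le\Lambda+\varepsilon T/2+c$. Taking $T=c(n+\Lambda)$ with a large $c\ge1$ makes $\|\xi\|\le\varepsilon T$. Lemma~\ref{lem:Hur} gives a Hurwitz $p$ with $p(z)F(z)=t_z$ on $Z$. Therefore,
\begin{equation*}
\chi=a_*bpF=\chi_0+\beta\,(\chi_1e^{-2Ts}+\chi_2e^{-4Ts})
\end{equation*}
has no zeros in $\Cp$, and $\chi_0=a$ on $Z$. Moreover, $2n\le\deg\chi_0\le c(n+\Lambda)$.

Apply Lemma~\ref{lem:red}. Since $a_0=a$ on $Z$, the polynomial $\beta$ divides $a_0-\chi_0$. Put $d=\deg\chi_0-n+r$, so that $d>r$ and $d>\mu$. Use \eqref{Bezout} with $d$ for $(a_0-\chi_0)/\beta$, and with $d-1$ for $-\chi_1$ and $-\chi_2$. This gives a controller $[k_1,k_2]$ of the form \eqref{Kder} with $J=2$, for which \eqref{affine} equals $\chi$. The scalar $H$ is the leading coefficient of $\chi_0$, which is positive. By Lemma~\ref{lem:trade}, $\Nd_0\le3d\le c_2(n+\Lambda)$.

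\end{document}
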